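# MULTILEVEL SPLITTING WITH INFINITELY MANY ENTRY STATES: OPTIMAL WORST-CASE COST UNDER A DRIFT CONDITION

Claude

*Autonomous unpublished manuscript*

Glasserman, Heidelberger, Shahabuddin, and Zajic identified the asymptotically efficient splitting factor for models with finitely many entry states per threshold and convergent transition matrices. We allow arbitrary sets of entry states and do not require convergence. Instead, we assume a Foster–Lyapunov inequality with rate $\theta$ outside a central set. Central states must have comparable survival probabilities, and the probability of being central again $n$ levels later must be at least of order $\sigma^n$, where $\theta<\sigma<1$. Let $p=\min\{2,\log\theta/\log\sigma\}$. We show that splitting with a roughly constant population estimates the probability of reaching threshold $k$, to relative error $\varepsilon$ with probability $3/4$, in $O((k/\varepsilon)^{p/(p-1)})$ trials. For large $k$ and $e^{-\sqrt k}\le\varepsilon\le1/4$, no algorithm based on such trials has a smaller worst-case order. The bound holds even for $\theta>\sigma^2$, when the relative variance can grow exponentially. As applications, we extend the spectral radius rule to countably many entry states under a drift condition, and we analyze two queues in tandem whose second queue is the bottleneck.

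## INTRODUCTION

Splitting estimates a small probability by placing thresholds between the initial state and the rare set, and starting several continuations from each path that reaches a new threshold. The idea goes back to Kahn and Harris (1951). Its success depends on how much the prospects of a path vary with its *entry state*, the state in which it reaches a threshold.

Glasserman et al. (1999), henceforth GHSZ, considered models with a bounded number of entry states, whose transition matrices between thresholds converge to a primitive matrix with spectral radius $\rho$. Their main result is that splitting is asymptotically efficient exactly when the limiting splitting factor is $1/\rho$. The cost of a given relative accuracy is then subexponential in the number $k$ of thresholds. They single out finiteness as their chief restriction. It already excludes overflow of the second of two queues in tandem, where the entry state is the length of the first queue, and they study that example only by experiment.

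Later work has taken two main routes. One redesigns the thresholds. Dean and Dupuis (2009) obtain subexponential cost from a suitable subsolution of a Hamilton–Jacobi equation, and Blanchet et al. (2011) prove polynomial bounds for that construction in Jackson networks.

The other route bounds the variance of a system of $m$ particles. Cérou et al. (2011) obtain relative variance $O(k/m)$ under a uniform mixing condition. Whiteley et al. (2012) extend this to time-homogeneous models on noncompact spaces, allowing unbounded potentials. They use a multiplicative drift condition, which makes the contraction rate arbitrarily small far out in the state space. A recent preprint (arXiv:2612.36283) gives time-uniform errors of order $m^{-1/2}$ for normalized particle measures, under Lyapunov conditions and a lower bound on the ground state. Golowich et al. (2026) bound the sampling error of particle methods in terms of assumed $\chi^2$ or coverage bounds.

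For independent samples, it is known that variance can greatly overstate the sample size needed; see Devroye et al. (2016), Chatterjee and Diaconis (2018), and Block and Shetty (2026). This distinction matters for splitting once there are infinitely many entry states. We keep the thresholds as given and obtain three kinds of results.

- Under the drift and comparability conditions of Assumption 1, splitting needs $O((k/\varepsilon)^{p/(p-1)})$ trials. A fixed-effort version achieves this without knowing any splitting factor. For $e^{-\sqrt k}\le\varepsilon\le1/4$, the order is optimal in the worst case among all algorithms that learn about the model through trials. The linear variance bound holds when $\theta\le\sigma^2$, and this threshold is sharp.
- For countably many entry states and matrices converging to an irreducible aperiodic limit, the rule $R=1/\rho$ remains valid under a drift condition with any rate $\theta<\rho$ (Assumption 2). It is valid in the variance sense of GHSZ when $\theta\le\rho^2$. Their setting is a case in which $\theta$ can be arbitrarily small.
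- For the tandem network with loads $\rho_1<\rho_2<1$, splitting on the second queue has polynomial cost. When $\rho_1>\rho_2^2$, the relative variance is exponentially large, and we find the exact order of the number of replications needed.

Assumption 1 is modeled on the criteria for quasi-stationarity of Champagnat and Villemonais (2023); see also Bansaye et al. (2022). In the homogeneous case, Champagnat and Villemonais already bound the principal eigenfunction by a fractional power of the Lyapunov function. Our Lemma 1 is a nonhomogeneous form of their estimates. The contribution here is to determine what these conditions imply for the cost of simulation.

Section 1 sets out the framework and proves the lower bounds. Section 2 gives the matching upper bounds, §3 treats convergent matrices, and §4 treats the tandem network. Section 5 discusses limitations. The longer proofs are in the appendix.

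## 1. THE SIMPLEST SETTING

Let $S_j$ be the measurable space of entry states at level $j$, with $S_0=\{o\}$. We regard these spaces as disjoint. A *trial* from $x\in S_j$ either fails or enters level $j+1$, and $P(x,A)$ is the probability that it enters through $A$. A state determines its level, so the use of a single kernel $P$ implies no homogeneity. Put
$$\nu_j=P^j(o,\cdot),\qquad \gamma_j=\nu_j(1),\qquad h_j=P^{k-j}1\ \text{ on }S_j,$$
where $\nu(f)=\int f\,d\nu$. We want to estimate $\gamma_k$. As in the first cost model of GHSZ, each trial costs one unit.

In *fixed splitting*, each path at level $j-1$ starts a random number of trials. This number lies in $\{1,\dots,L\}$, has mean $R_j$, and is independent of everything else. Let $\Pi_j=R_1\cdots R_j$. The expected number of paths at level $j$ is $n_j=\Pi_j\gamma_j$. The number at level $k$, divided by $\Pi_k$, is an unbiased estimator $Y$ of $\gamma_k$. Write $w(k)$ for its expected cost and $\bar Y_m$ for the mean of $m$ independent copies.

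GHSZ call $Y$ asymptotically efficient if
$$\lim_{k\to\infty}\frac{\log(\mathrm{Var}(Y)\,w(k))}{\log\gamma_k}=2.\tag{1}$$
We also measure accuracy directly. An estimate $\hat\gamma$ is *$\varepsilon$-accurate*, for $0<\varepsilon<1$, if $\Pr(|\hat\gamma/\gamma_k-1|\le\varepsilon)\ge3/4$.

Fix $0<\theta<\sigma<1$ and set
$$p=\min\{2,\log\theta/\log\sigma\}\in(1,2].$$
In a *corridor model*, the entry states at each level have types $0,1,2,\dots$, and $o$ has type $0$. A trial from type $0$ leads to type $0$ with probability $s$ and to type $\ell\ge1$ with probability $q_\ell$. Otherwise it fails. A trial from type $\ell\ge1$ always leads to type $\ell-1$. Let $\mathcal C$ be the class of these models with
$$s\ge\sigma,\qquad s+\sum_{\ell\ge1}q_\ell\theta^{-\ell}\le1.$$

Long corridors are seldom found, but they give a path a large advantage. This limits every *algorithm*, by which we mean a procedure that adaptively starts trials from states of its choice, observes the outcomes, and stops almost surely. It may know $\theta,\sigma,k$, and $\varepsilon$.

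**THEOREM 1.** *(i) There are $c>0$ and $k_0$, depending only on $\theta$ and $\sigma$, with the following property. If $k\ge k_0$ and $e^{-\sqrt k}\le\varepsilon\le1/4$, an algorithm that is $\varepsilon$-accurate on all of $\mathcal C$ has expected cost at least $c(k/\varepsilon)^{p/(p-1)}$ on the model $s=\sigma$, $q\equiv0$.*

*(ii) Suppose $\theta>\sigma^2$. There are a model in $\mathcal C$ and $\kappa>1$ such that, for large $k$, every nonnegative estimator $Y$ produced by an algorithm and unbiased on all of $\mathcal C$ satisfies $w(k)E[Y^2]\ge\kappa^k\gamma_k^2$ on that model. Here $w(k)$ is the algorithm's expected cost.*

PROOF. (i) We use the classical two-point argument. The stated model has $\gamma_k=\sigma^k$. Suppose a second model has $\gamma_k\ge(1+4\varepsilon)\sigma^k$, and that each trial under the first has relative entropy at most $D$ with respect to the second.

The event $\{\hat\gamma\le(1+\varepsilon)\sigma^k\}$ has probability at least $3/4$ in the first model and at most $1/4$ in the second. The chain rule for relative entropy and Pinsker's inequality show that the expected cost in the first model is at least $1/(2D)$.

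If $p=2$, take $s=\sigma(1+4\varepsilon/k)$ and $q\equiv0$. Then $D\le(s-\sigma)^2/(s(1-s))=O((\varepsilon/k)^2)$.

If $p<2$, put $a=(1-\sigma)/2$ and let $\ell$ be the largest integer with $a(\theta/\sigma)^\ell\ge8\varepsilon/k$. For large $k$ we have $1\le\ell\le k/2$. Take $s=\sigma$ and $q_\ell=a\theta^\ell$, with no other corridors. Counting paths that use no corridor or one complete corridor gives
$$\gamma_k\ge\sigma^k+(k-\ell)q_\ell\sigma^{k-\ell-1}\ge(1+4\varepsilon)\sigma^k.$$
Also $D=(1-\sigma)\log\{(1-\sigma)/(1-\sigma-q_\ell)\}\le2q_\ell$. Since $\theta=(\theta/\sigma)^{p/(p-1)}$, maximality of $\ell$ gives $q_\ell=O((\varepsilon/k)^{p/(p-1)})$.

(ii) Choose $t\in(\sigma,\sqrt\theta)$. Take $s=\sigma$ and $q_\ell=(t-\sigma)\theta^\ell/(2\ell^2)$. This model is in $\mathcal C$. The function $U(\ell)=t^{-\ell}$ satisfies $PU\le tU$, so $\gamma_k\le t^k$.

Setting $q_k$ to zero gives a second model in $\mathcal C$, in which $\gamma_k$ is smaller by at least $q_k$. Let $A$ be the event that the algorithm sees a transition from type $0$ to type $k$. Any run outside $A$ is at least as likely in the second model as in the first. Nonnegativity and unbiasedness therefore give $E[Y;A]\ge q_k$ in the first model.

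Since $\Pr(A)\le q_kw(k)$, the Cauchy–Schwarz inequality gives $w(k)E[Y^2]\ge q_k$. Any $\kappa\in(1,\theta/t^2)$ will do. □

## 2. SPLITTING UNDER A DRIFT CONDITION

We now return to general spaces $S_j$.

**ASSUMPTION 1.** *There are constants $0<\theta<\sigma<1$ and $B\ge1$, a finite measurable function $V\ge1$, and a measurable set $F$ containing $o$, such that:*

*(a) $PV\le\theta V$ outside $F$, while $V\le B$ and $PV\le B$ on $F$;*

*(b) $P^n(x,F)\ge\sigma^n/B$ for all $x\in F$ and $n\ge0$;*

*(c) $P^n1(x)\le B\,P^n1(y)$ for all $n\ge0$ and all $x,y\in F$ on the same level.*

No lower bound on survival is imposed outside $F$, and the process need not forget its entry state. Every model in $\mathcal C$ satisfies the assumption, with $V(\ell)=\theta^{-\ell}$, $F$ the states of type $0$, and $B=1$.

In this section, $c$ and $C$ denote positive constants depending only on $\theta,\sigma,B$ and, for fixed splitting, $L$. We use the inequality of von Bahr and Esseen (1965): for martingale differences $d_i$ and $1\le\beta\le2$,
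$$E\Big|\sum_i d_i\Big|^\beta\le2\sum_iE|d_i|^\beta.\tag{2}$$
We also use the elementary bound $E|\xi-E\xi|^\beta\le4E|\xi|^\beta$.

### 2.1. Bounds for the Probability

Define
$$W(x)=\sum_{n\ge0}\sigma^{-n}\min\{1,\theta^nV(x)\}.$$
The next lemma, proved in the appendix, shows that $W(x)$ bounds the advantage of a path at $x$ over an average path on its level.

**LEMMA 1.** *Under Assumption 1, the following hold for all $j,n\ge0$.*

*(i) $P^nV(x)\le CP^n(x,F)$ for $x\in F$. Moreover, $\nu_j(V)\le C\nu_j(F)$ and $\gamma_{j+n}\ge c\sigma^n\gamma_j$.*

*(ii) $W^p\le CV$.*

*(iii) On $S_j$ we have $P^n1\le C(\gamma_{j+n}/\gamma_j)W$. On $S_j\cap F$ we also have $P^n1\ge c\gamma_{j+n}/\gamma_j$.*

*(iv) $P^nV\le\theta^nV+CP^n1$.*

Parts (i)–(iii) give the moment bound
$$\nu_j(h_j^p)\le C\gamma_k^p\gamma_j^{1-p}.\tag{3}$$

### 2.2. Bounds for the Effort and the Error

**THEOREM 2.** *Under Assumption 1, fixed splitting satisfies*
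$$w(k)\le C\sum_{j=1}^kn_j,\qquad E\Big|\frac{\bar Y_m}{\gamma_k}-1\Big|^p\le Cm^{1-p}\sum_{j=1}^kn_j^{1-p}.$$
*If the $n_j$ are bounded away from zero and infinity, $\varepsilon$-accuracy is attained at expected cost $O((k/\varepsilon)^{p/(p-1)})$. This applies in particular to $R_j=\gamma_{j-1}/\gamma_j$.*

PROOF. By Lemma 1(i), $1\le\gamma_{j-1}/\gamma_j\le C$, so these ratios are admissible splitting factors. The first bound follows from $w(k)=\sum_jR_jn_{j-1}=\sum_jn_j\gamma_{j-1}/\gamma_j$.

Pool the $m$ replications. Let $M_j$ be the sum of $h_j(x)/(m\Pi_j)$ over the paths at level $j$, where $x$ is the path's entry state. Then $M_0=\gamma_k$ and $M_k=\bar Y_m$.

Given the past, $M_j$ is a sum of independent contributions, one from each path at level $j-1$, whose means add up to $M_{j-1}$. A contribution has at most $L$ terms. For $1<\beta\le2$, its $\beta$th power is therefore at most $L$ times the sum of their $\beta$th powers. Applying (2) across levels and then within each level gives
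$$E|\bar Y_m-\gamma_k|^\beta\le16L\,m^{1-\beta}\sum_{j=1}^k\Pi_j^{1-\beta}\nu_j(h_j^\beta).\tag{4}$$
This inequality does not require Assumption 1.

Take $\beta=p$ and insert (3) to get the second bound. The cost statement follows from Markov's inequality, with $m$ of order $(k/\varepsilon^p)^{1/(p-1)}$. □

### 2.3. Fixed Effort

Theorem 2 asks for approximate knowledge of the $\gamma_j$. The standard way to avoid this is to fix the number of trials per level (Garvels and Kroese 1998). We use the multinomial version, which is the usual Feynman–Kac particle system.

At stage $j$, run $m$ independent trials, each from a uniformly chosen survivor at level $j-1$. Start with $\hat\nu_0=\delta_o$, and put
$$\hat\nu_j=\frac{\hat\gamma_{j-1}}m\sum_{\text{successful trials}}\delta_{\text{entry state}},\qquad\hat\gamma_j=\hat\nu_j(1).$$
If there are no survivors, all later measures are zero. Induction gives $E\hat\nu_j=\nu_j$, and the cost is at most $mk$.

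**THEOREM 3.** *Suppose Assumption 1 holds.*

*(i) For all $k,m\ge1$ and $0<\varepsilon<1$,*
$$\Pr\big(|\hat\gamma_k/\gamma_k-1|>\varepsilon\big)\le\frac{Ck}{m^{p-1}\varepsilon^p}.$$

*(ii) If $\theta\le\sigma^2$, then $\mathrm{Var}(\hat\gamma_k)/\gamma_k^2\le C\{(1+C/m)^k-1\}$. This is $O(k/m)$ for $m\ge k$.*

The proof is in the appendix. The difficulty in (i) is that the random weights $\hat\gamma_j$ must be controlled at all levels at once. Applying a bound like (4) separately at each level would lose a factor of $k$. We avoid the loss by decomposing paths at their last visit to $F$.

### 2.4. Optimality

Theorems 1(i) and 3(i) together give our main conclusion.

**COROLLARY 1.** *Fix $\theta,\sigma,B$. For large $k$ and $e^{-\sqrt k}\le\varepsilon\le1/4$, consider algorithms that are $\varepsilon$-accurate on every model satisfying Assumption 1 with these constants. Their least worst-case expected cost is*
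$$\Theta\big((k/\varepsilon)^{p/(p-1)}\big),$$
*and fixed-effort splitting attains this order.*

Theorem 1(ii) shows that the restriction $\theta\le\sigma^2$ in Theorem 3(ii) cannot be relaxed, even by changing to another nonnegative unbiased estimator.

## 3. THE CONVERGENT CASE

Suppose that the entry states at each level are indexed by a countable set of types. Let $\mathbf P_j$ be the substochastic matrix from level $j-1$ to level $j$. For an irreducible aperiodic matrix $\mathbf P$, the limit $\rho=\lim_n\mathbf P^n(i,l)^{1/n}$ exists and does not depend on $i$ and $l$ (Vere-Jones 1962). For a finite matrix it is the spectral radius.

**ASSUMPTION 2.** *The matrices $\mathbf P_j$ converge entrywise to an irreducible aperiodic $\mathbf P$ with $\rho<1$. Some type has positive probability at infinitely many levels. There are a function $V\ge1$ with finite sublevel sets, a finite set $F_0$, and constants $b\ge0$ and $\theta\in(0,\rho)$ such that*
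$$\mathbf P_jV\le\theta V+b1_{F_0}\quad\text{for all }j.$$

The hypotheses of GHSZ, §3, with $\rho<1$, imply this assumption for every $\theta\in(0,\rho)$. Take $V=1$, $b=1$, and $F_0$ the set of all types. The next lemma is proved in the appendix.

**LEMMA 2.** *Assumption 2 implies that $\gamma_k^{1/k}\to\rho$ and that Assumption 1 holds for every $\sigma\in(\theta,\rho)$. If $\mathbf P_j=\mathbf P$ for all $j$, then $\gamma_k=\Theta(\rho^k)$ and one may take $\sigma=\rho$.*

**THEOREM 4.** *Suppose Assumption 2 holds, and consider fixed splitting with $R_j\to R$.*

*(i) Fix $\varepsilon\in(0,1)$. If $R=1/\rho$, then $\varepsilon$-accuracy is attained at expected cost $e^{o(k)}$. Otherwise it requires exponentially large expected cost.*

*(ii) If $\theta\le\rho^2$, then (1) holds if and only if $R=1/\rho$.*

PROOF. Lemma 2 gives $n_j=(R\rho)^je^{o(j)}$.

(i) For $R=1/\rho$, apply Theorem 2. For $R>1/\rho$, use $w(k)\ge n_k$. For $R<1/\rho$, the bound $\Pr(\bar Y_m>0)\le mn_k$ forces $m\ge3/(4n_k)$.

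(ii) Since $\gamma_k\to0$, some finite sequence of types ending in failure has positive probability. With positive probability all paths of a replication follow it. Thus $\Pr(Y=0)\ge c$, and $\mathrm{Var}(Y)\ge c\gamma_k^2$, for large $k$. This rules out (1) for $R>1/\rho$. For $R<1/\rho$, it is ruled out by $E[Y^2]\ge\gamma_k^2/\Pr(Y>0)\ge\gamma_k^2/n_k$.

Let $R=1/\rho$. Since $h_j^2\le h_j^p$, (3) and (4) give
$$\mathrm{Var}(Y)\le C\gamma_k^p\sum_{j\le k}n_j^{-1}=\gamma_k^pe^{o(k)}.$$
Also $1\le w(k)\le e^{o(k)}$. Because $\theta\le\rho^2$, we have $p\to2$ as $\sigma\uparrow\rho$. This proves (1). □

Part (ii) contains the efficiency theorem of GHSZ for $\rho<1$. Its hypothesis cannot be weakened to $\theta\le\rho^a$ for any $a<2$. Indeed, the model in Theorem 1(ii) satisfies Assumption 2 with $\rho\ge\sigma$, and there $\sigma$ can be arbitrarily close to $\sqrt\theta$.

Lemma 2 also gives polynomial cost, using fixed effort or $R_j=\gamma_{j-1}/\gamma_j$. The exponent of $k/\varepsilon$ is $2$ if $\theta<\rho^2$. Otherwise any exponent above $\log\theta/\log(\theta/\rho)$ is attained. For constant matrices the endpoint is attained too, and the constant factor $1/\rho$ suffices.

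## 4. A TANDEM JACKSON NETWORK

Consider two exponential servers in series, with Poisson arrivals at rate $\lambda$, service rates $\mu_1,\mu_2$, and loads $\rho_i=\lambda/\mu_i$. The state $(x,y)$ lists the queue lengths, and a busy cycle begins at $o=(1,0)$. Level $j$ is entered when $y$ first equals $j$. The type $X_j$ is the value of $x$ at that time. A trial fails if the network empties. Put
$$\alpha=\log\rho_1/\log\rho_2.$$

**THEOREM 5.** *Suppose $\rho_1<\rho_2<1$, so that $\alpha>1$. For fixed splitting, take $R_j=1/\rho_2$.*

*(i) Assumption 1 holds with $\sigma=\rho_2$ and some $\theta<\rho_2$, and $\gamma_k=\Theta(\rho_2^k)$. Hence fixed splitting and fixed effort both have cost polynomial in $k/\varepsilon$.*

*(ii) If $\alpha\ge2$, then (1) holds. If $\alpha<2$, then $\mathrm{Var}(Y)/\gamma_k^2$ grows exponentially.*

*(iii) Let $\alpha<2$ and $k\to\infty$. Then $\bar Y_m/\gamma_k\to1$ in probability if $m/k^{1/(\alpha-1)}\to\infty$. This convergence fails if $m/k^{1/(\alpha-1)}\to0$.*

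The proof is in the appendix. Part (i) confirms, for unit threshold spacing, the expectation in GHSZ, §4.3, that splitting works when the second queue is the bottleneck. The loads in their successful experiment, $0.25$ and $0.5$, lie exactly on the boundary $\alpha=2$. At $\alpha=3/2$, the variance suggests that exponentially many replications are needed, whereas the true threshold is $k^2$.

Failure of (1) in Jackson networks, and the resulting apparent bias, were studied by Glasserman et al. (1998). We claim no novelty for the negative half of (ii), and the lower bound in (iii) follows their idea of apparent bias.

## 5. CONCLUDING REMARKS

Under Assumption 1, the ratio $\log\theta/\log\sigma$ determines the worst-case cost exponent. If the ratio is at least $2$, the cost is quadratic and the variance describes it correctly. If it lies between $1$ and $2$, the cost is a higher power, and the variance can overstate it exponentially.

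Corollary 1 is a worst-case statement about algorithms that only observe trials. A particular model may be easier, and methods that use its transition law may do better. Choosing $m$ with a guarantee requires knowledge of admissible $\theta,\sigma,B$. If a trial at level $j$ costs $O(j)$, the upper bounds acquire another factor of $k$. Finally, we say nothing about models without a gap between $\theta$ and $\sigma$, or about the tandem network with $\rho_1\ge\rho_2$.

## APPENDIX: PROOFS

**PROOF OF LEMMA 1.** (i) Iterating $PV\le\theta V+B1_F$ gives, for $x\in F$,
$$P^nV(x)\le B\theta^n+B\sum_{l<n}\theta^{n-1-l}P^l(x,F).$$
By (b), $P^l(x,F)\le B\sigma^{l-n}P^n(x,F)$ for $0\le l\le n$. Summing a geometric series proves the first claim, and $x=o$ gives the second. The third follows from $\gamma_{j+n}\ge\nu_j(F)\sigma^n/B$ and $\gamma_j\le\nu_j(V)$.

(ii) We have $\theta\le\sigma^p$. Let $n_0$ be the least $n\ge0$ with $\sigma^{pn}V(x)\le1$. Then
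$$W(x)\le\sum_{n<n_0}\sigma^{-n}+\sum_{n\ge n_0}\sigma^{-n+p(n-n_0)}\le C\sigma^{-n_0}\le CV(x)^{1/p}.$$

(iii) Follow a single path from $x\in S_j$. Let $T\ge0$ be the number of steps until it first lies in $F$. By (a), the expectation of $V$ after $l$ steps, on the event that the path is alive and $T\ge l$, is at most $\theta^lV(x)$. Hence
$$\Pr{}_x(\text{alive after }l\text{ steps},\ T\ge l)\le\min\{1,\theta^lV(x)\}.\tag{5}$$

Put $k=j+n$ and $a_i=\inf_{S_i\cap F}h_i$, so that $a_k=1$. By (b), $a_j\ge\sigma^la_{j+l}/B$. Splitting according to $\min(T,n)$ and using (c) gives
$$h_j(x)\le B\sum_{l=0}^n\min\{1,\theta^lV(x)\}\,a_{j+l}\le B^2a_jW(x).$$
Now $\gamma_k=\nu_j(h_j)$ lies between $a_j\nu_j(F)$ and $B^2a_j\nu_j(W)$. By (i) and (ii), $a_j$ is within constant factors of $\gamma_k/\gamma_j$. Both claims follow.

(iv) Paths with $T\ge n$ contribute at most $\theta^nV(x)$. For the others, apply (i) at the first visit to $F$. □

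**PROOF OF THEOREM 3.** (i) For $f\ge0$ on $S_j$, put $D_j(f)=\hat\nu_j(f)-\hat\nu_{j-1}(Pf)$. Given the past, this is a sum of $m$ independent centered terms. By (2), its conditional $p$th absolute moment is at most
$$8(\hat\gamma_{j-1}/m)^{p-1}\,\hat\nu_{j-1}(P(f^p)).$$

Let $\tau$ be the first $j$ with $\hat\gamma_j>K\gamma_j$, where $K\ge1$ will be chosen below. The event $\{\tau\ge j\}$ is determined before stage $j$. Using (2), unbiasedness, and $\gamma_{j-1}\le C\gamma_j$, we obtain for bounded $f_j\ge0$
$$E\Big|\sum_{j\le l}1_{\{\tau\ge j\}}D_j(f_j)\Big|^p\le C(K/m)^{p-1}\sum_{j\le l}\gamma_j^{p-1}\nu_j(f_j^p).\tag{6}$$

The martingale $M_j=\hat\nu_j(h_j)/\gamma_k$ has increments $D_j(h_j)/\gamma_k$. By (3), (6), and Doob's inequality,
$$\Pr\Big(\max_{j\le k\wedge\tau}|M_j-1|>\varepsilon\Big)\le Ck(K/m)^{p-1}\varepsilon^{-p}.\tag{7}$$

It remains to control $\tau$. Define $g_{j,l}$ on $S_j$ by $g_{l,l}=1$ and $g_{j,l}=1_{F^c}Pg_{j+1,l}$ for $j<l$. By (5), $g_{j,l}\le\min\{1,\theta^{l-j}V\}$. We have
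$$\hat\nu_j(g_{j,l})-\hat\nu_{j-1}(g_{j-1,l})=D_j(g_{j,l})+\hat\nu_{j-1}(1_FPg_{j,l}).$$
For $l\ge1$, sum over $j$ and use $g_{0,l}(o)=0$ to get
$$\hat\gamma_l\le\sum_{j=1}^lD_j(g_{j,l})+B\sum_{j=1}^l\theta^{l-j}\hat\nu_{j-1}(F).\tag{8}$$

Let $U_l=\gamma_l^{-1}\sum_{j\le l}1_{\{\tau\ge j\}}D_j(g_{j,l})$. Lemma 1 gives
$$\sum_{l\ge j}(g_{j,l}/\gamma_l)^p\le C\gamma_j^{-p}W^p\le C\gamma_j^{-p}V.$$
Apply (6) to each $U_l$ and sum over $l$ before summing over $j$. This yields
$$\Pr\Big(\max_{l\le k}|U_l|>1\Big)\le\sum_{l\le k}E|U_l|^p\le Ck(K/m)^{p-1}.\tag{9}$$

Suppose neither event in (7) and (9) occurs. For $j\le k\wedge\tau$, Lemma 1(iii) gives $\hat\nu_j(F)\le C\gamma_jM_j\le2C\gamma_j$. Then (8) and Lemma 1(i) give, for $1\le l\le k\wedge\tau$,
$$\hat\gamma_l\le\gamma_l\Big(1+C\sum_{n\ge0}(\theta/\sigma)^n\Big)=C_1\gamma_l.$$
The constant $C_1$ does not depend on $K$. Taking $K=C_1$ forces $\tau>k$, and hence $|\hat\gamma_k/\gamma_k-1|=|M_k-1|\le\varepsilon$.

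(ii) Separating equal and distinct trials shows that, for $f,g\ge0$,
$$E[\hat\nu_j(f)\hat\nu_j(g)\mid\text{past}]\le\hat\nu_{j-1}(Pf)\,\hat\nu_{j-1}(Pg)+\frac{\hat\gamma_{j-1}}m\hat\nu_{j-1}(P(fg)).$$
Here $p=2$. For $n=l-j$, Lemma 1 gives $\theta^n\le\sigma^{2n}\le C(\gamma_l/\gamma_j)^2$, and therefore
$$P^n1\cdot P^nV\le\theta^nV+C(P^n1)^2\le C(\gamma_l/\gamma_j)^2V\quad\text{on }S_j.$$

Put $u_j=E[\hat\gamma_j\hat\nu_j(V)]/\gamma_j^2$. Iterate the conditional inequality, using $PV\le BV$ and $\gamma_{j-1}\le C\gamma_j$. For $0\le g\le V$ this gives
$$\frac{E[\hat\gamma_l\hat\nu_l(g)]}{\gamma_l^2}\le\frac{\nu_l(g)}{\gamma_l}+\frac Cm\sum_{j<l}u_j.$$
Taking $g=V$ gives $u_l\le C(1+C/m)^l$ by induction. Taking $g=1$ then proves the claim. □

**PROOF OF LEMMA 2.** Fix $\sigma\in(\theta,\rho)$, and let $i$ be a type that has positive probability at infinitely many levels. For some $n$, finitely many $\mathbf P$-loops of length $n$ at $i$ have total weight above $\sigma^n$. Add loops at $i$ of coprime lengths, and loops at $i$ through each point of $F_0$. The types on these loops form a finite set $F$. The restriction of $\mathbf P$ to $F$ is primitive, with spectral radius above $\sigma$.

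Let $e>0$ be its Perron eigenvector. There are $j_0$ and $N$ such that, beyond level $j_0$, the restricted matrices satisfy $\mathbf P_je\ge\sigma e$, and their products over $N$ consecutive levels have all entries at least some $c>0$. Thus (a) and (b) hold on levels $j\ge j_0$.

For (c), fix $k\ge j\ge j_0$, and let $a_j$ and $A_j$ be the minimum and maximum of $h_j$ on $F$. If $k-j<N$, their ratio is bounded by (b). Otherwise, taking $n$ steps to $F$ and then $N$ steps to a prescribed type gives
$$a_j\ge c\sigma^nA_{j+N+n},\qquad0\le n\le k-j-N.$$
After $N$ steps from $F$, the expectation of $V$ is bounded. Decompose at the next visit to $F$, or at level $k$ if there is none. By (5), which uses only (a),
$$A_j\le C\sum_{n=0}^{k-j-N}\theta^nA_{j+N+n}\le Ca_j.$$

For the initial levels, increase $j_0$ so that some sequence $o=x_0,\dots,x_{j_0}=i$ has positive probability. On level $j<j_0$, use the central set $\{x_j\}$ and the function $(1+b/\theta)^{j_0-j}V$. Assumption 1 now holds at all levels.

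By (b), $\liminf\gamma_k^{1/k}\ge\sigma$ for every $\sigma<\rho$. For the upper bound, Lemma 1 gives
$$\gamma_{j+n}/\gamma_j\le C(\mathbf P_{j+1}\cdots\mathbf P_{j+n})(i,F),\qquad j\ge j_0.$$
The drift inequality and the finite sublevel sets make each sequence of rows $\mathbf P_j(x,\cdot)$ tight. The rows therefore converge in total variation, and the right side tends to $C\mathbf P^n(i,F)$ as $j\to\infty$. Hence $\limsup\gamma_k^{1/k}\le(C\mathbf P^n(i,F))^{1/n}$. Let $n\to\infty$.

For constant matrices, include the initial type in $F$ and take $j_0=0$. Lemma 1(iii) gives $c\gamma_j\gamma_n\le\gamma_{j+n}\le C\gamma_j\gamma_n$. Fekete's lemma then gives $\gamma_n=\Theta(\rho^n)$. By Lemma 1(i) and (iii), $P^n(x,F)\ge c\rho^n$ on $F$. □

**PROOF OF THEOREM 5.** Constants may now depend on the rates. Put $r=\rho_1/\rho_2=\rho_2^{\alpha-1}$. We call the three kinds of transition arrivals, transfers, and departures.

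*Upper estimates.* We claim that
$$\nu_j(x)\le C\rho_1^x\rho_2^j,\qquad h_j(x)\le C\rho_2^{k-j-x}.\tag{10}$$
The quantity $\nu_j(x)$ is at most the expected number of visits to $(x,j)$ in a cycle. The first bound therefore follows from the product-form stationary law.

For the second, fix $s\in(1,1/\rho_2)$. The generator $\mathcal A$ acts as follows.

- $\mathcal A\rho_2^{-x-y}$ is zero for $y>0$, and is $(\mu_2-\lambda)\rho_2^{-x}$ for $y=0$.
- $\mathcal As^{x+y}$ is $-(s-1)(\mu_2/s-\lambda)s^{x+y}$ for $y>0$, and is at most $(\mu_2-\lambda)\rho_2^{-x}$ for $y=0$.
- $\mathcal A\rho_2^{-x}$ is $-(1-\rho_2)(\mu_1-\mu_2)\rho_2^{-x}$ for $x>0$, and is $\mu_2-\lambda$ for $x=0$.

For large $a$, the function $G=\rho_2^{-x-y}+s^{x+y}+a\rho_2^{-x}$ thus has $\mathcal AG\le0$ outside a finite set. The expected time in that set before the network empties is bounded over initial states. Dynkin's formula and Fatou's lemma give $\rho_2^{-k}h_j(x)\le G(x,j)+C$, proving (10).

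*Two changes of measure.* We interchange rates in the manner of Parekh and Walrand (1989). Under $Q$, the rates of arrival, transfer, and departure are $(\mu_2,\mu_1,\lambda)$. Transfers require $x>0$, but $y$ ranges over all integers. Under $Q'$, the rates are $(\mu_1,\mu_2,\lambda)$ and neither coordinate is constrained. At finite stopping times,
$$\frac{d\Pr}{dQ}=\rho_2^{\Delta x+\Delta y}\ \text{ if }y\text{ has stayed positive},\qquad\frac{dQ}{dQ'}=r^{\Delta x}\ \text{ if }x\text{ has stayed positive},\tag{11}$$
where $\Delta x$ and $\Delta y$ are the net displacements.

Under $Q$, the first queue is stable with throughput $\mu_2>\lambda$, so $y\to\infty$. From $(0,1)$, $y$ stays positive forever with positive probability. Let $O_k$ be the event that it stays positive until level $k$. The original cycle enters level $1$ at $(0,1)$ with positive probability, so (10) and (11) give $Q(O_k,X_k=x)\le Cr^x$. Hence there are $x_0$ and $c_1>0$ with
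$$Q(O_k,\ X_k\le x_0)\ge c_1\quad\text{for all }k\ge1.\tag{12}$$
Translation in $y$ and (11) now give, for $j\ge1$,
$$\Pr{}_{(0,j)}(\text{level }j+n\text{ is entered with type at most }x_0)\ge c\rho_2^n.\tag{13}$$
Together with (10), this proves $\gamma_k=\Theta(\rho_2^k)$.

*Part (i).* Let $F$ consist of the types at most $x_1$, where $x_1\ge\max(x_0,1)$ will be large. For $j\ge1$, a path moves from $(x,j)$ to $(0,j)$ by $x$ departure–transfer pairs, without failing or reaching a new level. Thus (13) gives (b) with $\sigma=\rho_2$, and (10) then gives (c).

For (a), consider
$$\Phi(z,u)=\lambda(z-1)+\mu_1(u/z-1)+\mu_2(1/u-1).$$
At $z=u=1/\rho_2$ it vanishes, and its derivative in $z$ is $\lambda-\mu_1\rho_2<0$. We may therefore choose $z\in(1/\rho_2,1/\rho_1)$ and $u>1/\rho_2$ with $\Phi(z,u)\le0$. For $x>0$, $\mathcal Az^x$ is a negative multiple of $z^x$. So for large $a$, the function $z^x(u^y+a)$ is superharmonic on $\{x>0\}$.

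Put $V(x)=z^x(1+au^{-j})$ on level $j$. Stopping when $x=0$ or $y=j+1$ gives
$$PV(x)\le V(x)/u+(1+a)\max_{1\le y\le j}E_{(0,y)}[z^{X_{j+1}};\ \text{level }j+1\text{ is entered}],$$
where the maximum is zero for $j=0$.

By (13) and the moves just described, the cycle visits $(0,y)$ before level $y+1$ with probability at least $c\rho_2^y$. Also $\sum_x\nu_{j+1}(x)z^x\le C\rho_2^{j+1}$, by (10). The strong Markov property shows that the maximum is bounded uniformly in $j$. Condition (a) follows for any $\theta\in(1/u,\rho_2)$, once $x_1$ is large.

*Part (ii).* Suppose $\alpha\ge2$. By (4), (10), and $h_j\le1$,
$$\mathrm{Var}(Y)/\gamma_k^2\le Ck\sum_{x\ge0}\rho_1^x\rho_2^{-2\min(x,k)}\le Ck^2.$$
Also $w(k)=O(k)$, and $\mathrm{Var}(Y)\ge c\gamma_k^2$ as in Theorem 4. This proves (1).

Suppose $\alpha<2$, and let $n=\lfloor\delta k\rfloor$ for a small $\delta>0$. Under $Q'$, both coordinates have positive drift, and $X_n/n\to v=(\mu_1-\mu_2)/(\mu_2-\lambda)$. Start at $(1,1)$, which is a possible entry state for level $1$. With $Q'$-probability bounded below, both coordinates stay positive and $vn/2\le X_n\le2vn$.

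For $x$ in this range, start the $Q$-process at $(x,n)$. While the first queue is nonempty, it has negative drift and $y$ has positive drift. With probability tending to one, it empties in time $O(n)$ while $y$ stays in $(0,k)$, provided $\delta$ is small. By (12), translated in $y$, and (11), we get $h_n(x)\ge c\rho_2^{k-n-x}$.

Conditioning $Y$ on the population at level $n$ and dropping cross terms gives $E[Y^2]\ge\rho_2^n\nu_n(h_n^2)$. By (11) and the two preceding paragraphs,
$$E[Y^2]\ge c\gamma_k^2(\rho_1/\rho_2^2)^{vn/2}.$$
Since $\rho_1>\rho_2^2$, the relative variance grows exponentially.

*Part (iii).* For an integer $d$, let $\bar Y'_m$ count only paths whose types all stay below $d$, and let $\gamma'_k$ be its mean. This is fixed splitting for a smaller kernel. By (10) and (4),
$$\frac{\gamma_k-\gamma_k'}{\gamma_k}\le\sum_{j\le k}\sum_{x\ge d}\frac{\nu_j(x)h_j(x)}{\gamma_k}\le Ckr^d,\qquad\frac{\mathrm{Var}(\bar Y'_m)}{\gamma_k^2}\le\frac{Ck}m\Big(\frac{\rho_1}{\rho_2^2}\Big)^d.$$
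Choose $d$ so that $\rho_2^{-d}$ is of order $m$. Both bounds are then $O(km^{1-\alpha})$. Since
$$E|\bar Y_m-\gamma_k|\le2(\gamma_k-\gamma_k')+\mathrm{Var}(\bar Y'_m)^{1/2},$$
the convergence statement follows.

Now suppose $m=o(k^{1/(\alpha-1)})$. Choose $d\to\infty$ so that $\rho_2^{-d}/k^{1/(\alpha-1)}$ tends to zero slowly enough that
$$kr^d\to\infty,\qquad mk\rho_1^d\to0.$$
By (10), the expected number of simulated entries with type at least $d$ is $O(mk\rho_1^d)$. Hence $\bar Y_m=\bar Y_m'$ with probability tending to one. By Fatou's lemma, it suffices to show that $\gamma_k'\le(1-c)\gamma_k$ for large $k$.

Under $Q$, started at $(0,1)$, the types form an irreducible homogeneous Markov chain. It is positive recurrent by (12). With probability tending to one, it therefore completes at least $ck$ excursions from type $0$ by level $k$.

Each excursion reaches a type of at least $d$ with probability at least $cr^d$. To see this, let its first transition be an arrival, and then use $Q'$. With positive $Q'$-probability, $x$ never returns to zero. The successive types form a random walk with finite positive mean step, so their overshoots above $d$ are tight, by the renewal theorem for ladder heights. Thus, with $Q'$-probability bounded below, $x$ stays positive and the first type of at least $d$ is at most $d+C$. The second identity in (11) gives the claimed bound.

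The excursions are independent and $kr^d\to\infty$, so $Q(\max_{j\le k}X_j\ge d)\to1$. Intersecting with the event in (12) and applying (11) gives $\gamma_k-\gamma_k'\ge c\rho_2^k$, as required. □
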